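\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sd}{\mathbin{\triangle}}

\title{On Compressive Spectral Clustering in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering has strong guarantees, but its cost grows with the number of clusters $k$. Filtering a few random signals avoids the eigenvectors, and has so far been justified only on special graphs. In this paper, we show that graph filtering attains both of the main guarantees of spectral clustering in time $m(\log n)^{O(1)}$, for every $k$, on graphs with $n$ nodes and $m$ edges. On an arbitrary graph, we find $k$ disjoint sets of conductance $O(\sqrt{\lambda_{2k}\log k})$, which is the optimal higher-order Cheeger bound. On a graph with $k$ clusters of conductance at most $\rho$ and $\lambda_{k+1}\ge C\rho$, for an absolute constant $C$, we recover every cluster with the optimal relative error $O(\rho/\lambda_{k+1})$, whatever the cluster sizes. The earlier nearly linear time algorithm needed a gap polynomial in $k$.
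\end{abstract}

\noindent\textbf{Keywords:} spectral clustering, graph filtering, higher-order Cheeger inequality, nearly linear time

\section{Introduction}

Spectral clustering embeds the nodes of a graph by the first $k$ eigenvectors of its Laplacian and then partitions the resulting points \citep{luxburg}. Two kinds of theorem support it. On every graph, the embedding can be rounded to many disjoint sets whose conductance is controlled by the eigenvalues \citep{lot,lrtv}. On a graph with $k$ clusters of conductance at most $\rho$, it recovers the clusters when the gap $\Upsilon=\lambda_{k+1}/\rho$ is large \citep{psz,ms}. For clusters of arbitrary sizes, these analyses of $k$-means need $\Upsilon$ to grow with $k$. A different polynomial time rounding, due to \citet{sinop}, needs only a constant gap and has relative error $O(\Upsilon^{-1/2})$ on each cluster.

These methods become slow when there are many clusters. Writing down the eigenvectors takes $nk$ operations, and so does comparing each node with $k$ centers. The partitioning step of \citet{lot} takes time $n\cdot\mathrm{poly}(k)$ even after the dimension has been reduced. Compressive spectral clustering removes the first cost by passing a logarithmic number of random signals through a graph filter \citep{ramasamy,tremblay}. \citet{pd} analyzed its consistency on dense stochastic block models, assuming a polynomially small filter error. They left open its running time, its behavior on sparse graphs and the optimal error, and they asked for filtering algorithms that provably keep the performance of spectral ones.

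Partial answers are known for well-clustered graphs. \citet{psz} run in nearly linear time with relative error $\Ot(k^4/\Upsilon)$, so their gap must be polynomial in $k$. \citet{macgregor} computes the embedding in nearly linear time if the clusters are balanced, $\lambda_{k+1}=\Omega(1)$ and $\rho=O(1/\log n)$. That result bounds the total error, and the cost of $k$-means is additional. We know of no nearly linear time algorithm, for unrestricted $k$, that attains the higher-order Cheeger bound or recovers clusters under a constant gap.

\subsection*{Contributions}

We give both algorithms. Their running time $\Ot(m)$ has no dependence on $k$.

\begin{enumerate}
\item On every graph with polynomially bounded weights, Algorithm~\ref{alg1} finds $k$ disjoint sets of conductance $O(\sqrt{\lambda_{2k}\log k})$ (Theorem~\ref{main1}). No eigengap is assumed.
\item Suppose that a filter is within operator norm $\theta$ of the projector onto the cluster indicators, where $\theta$ is below an absolute constant. Algorithm~\ref{alg2} filters $(\log n)^{O(1)}$ signals and recovers every cluster with relative error $O(\theta^2)$ (Theorem~\ref{main2}). This is optimal, and it removes the square root loss of \citet{sinop}.
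\item Hence a constant gap suffices to recover every cluster with error $O(1/\Upsilon)$, and to approximate the best $k$-way conductance within a factor close to $1$ (Corollary~\ref{gap}). We also obtain consistency on sparse block models with an explicit filter order (Corollary~\ref{sbm}).
\end{enumerate}

The main work is to replace $k$-means. For the first result we follow the geometric argument of \citet{lot}, and we need the rounding of \citet{korw} in time polynomial in the dimension, where the original takes exponential time. For the second we use the filter itself to search for near neighbors, and we show that many recovered clusters can be projected out at once without amplifying the error.

\section{Preliminaries}

\subsection{Notation}

The node set $V$ has $n$ elements with positive weights $\mu(v)$. Functions on $V$ have inner product $\ip fg=\sum_v\mu(v)f(v)g(v)$, and norms, adjoints and projectors refer to it. Vectors in $\R^d$ have the Euclidean norm. We write $\delta_v=\one_{\{v\}}/\mu(v)$ and $\iota(S)=\one_S/\sqrt{\mu(S)}$. For disjoint nonempty sets $S_1,\dots,S_k$, the \emph{cluster projector} $Q$ is the orthogonal projector onto the span of the $\one_{S_i}$.

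All node and edge weights lie in $[1,n^{O(1)}]$, and we count arithmetic operations. The letter $C$ denotes absolute constants, and $\Ot$ hides a fixed power of $\log n$. ``With high probability'' means with probability $1-n^{-c}$, where the constant $c$ is as large as we choose.

\subsection{Spectral Clustering}

Consider an undirected graph with $m$ edges, weight matrix $W=(w_{uv})$, degree matrix $D$ and no isolated nodes. Take $\mu(v)=D_{vv}$. The Laplacian $L=I-D^{-1}W$ is self-adjoint, with eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le2$, and
\[
\ip f{Lf}=\sum_{\{u,v\}}w_{uv}(f(u)-f(v))^2 .
\]
Its nonzero eigenvalues are at least $n^{-O(1)}$. The conductance of a set is $\phi(S)=w(\partial S)/\mu(S)$. Let $\rho(k)$ be the minimum of $\max_i\phi(S_i)$ over $k$ disjoint nonempty sets. We recall the two facts that serve as our benchmarks.

\begin{theorem}[Higher-Order Cheeger Inequality; \citealp{lot}]\label{hoc}
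For $2\le k\le n/2$, we have $\lambda_k/2\le\rho(k)\le C\sqrt{\lambda_{2k}\log k}$. The upper bound is tight up to the constant.
\end{theorem}

\citet{lrtv} independently proved this with $2k$ replaced by $Ck$. The next lemma is standard \citep{sinop,psz}.

\begin{lemma}[Structure of Well-Clustered Graphs]\label{structure}
Let $S_1,\dots,S_k$ be disjoint, with $\phi(S_i)\le\rho<\lambda_{k+1}/2$. Let $P$ project onto the first $k$ eigenvectors of $L$. Then $\lambda_k\le2\rho$ and $\|P-Q\|^2\le2\rho/\lambda_{k+1}$.
\end{lemma}

\begin{proof}
For $f=\sum_ia_i\one_{S_i}$ we have $\ip f{Lf}\le2\sum_ia_i^2w(\partial S_i)\le2\rho\|f\|^2$. This gives $\lambda_k\le2\rho$ and $\|(I-P)Q\|^2\le2\rho/\lambda_{k+1}$. Projectors of equal rank satisfy $\|P-Q\|=\|(I-P)Q\|$.
\end{proof}

\subsection{Graph Filtering}\label{filtering}

Let $\psi$ be the polynomial obtained by iterating $g(x)=3x^2-2x^3$ a total of $\log_2\log n+O(1)$ times, a device due to \citet{mcweeny}. Its degree is $O(\log^2n)$. The map $g$ preserves $[0,1]$, sends $[-\frac13,\frac13]$ into $[0,0.41]$ and satisfies $g(1-x)=1-g(x)$. Also $g(x)<\min(x,3x^2)$ on $(0,\frac12)$. Therefore $\psi$ preserves $[0,1]$, is within $n^{-c}$ of $0$ on $[-\frac13,\frac13]$, and is within $n^{-c}$ of $1$ on $[\frac23,\frac43]$.

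For a scale $\tau\ge n^{-O(1)}$, define the rational filters
\[
A_\tau=2\tau(2\tau I+L)^{-1},\qquad H_\tau=\psi(A_\tau).
\]
The response of $H_\tau$ lies in $[0,1]$. It is at least $1-n^{-c}$ at eigenvalues $\lambda\le\tau$, and at most $n^{-c}$ at eigenvalues $\lambda\ge4\tau$.

Applying $A_\tau$ means solving a system in the symmetric diagonally dominant matrix $(1+2\tau)D-W$. This can be done to any inverse polynomial accuracy in time $\Ot(m)$ \citep{st}. Thus one signal can be filtered by $H_\tau$ in time $\Ot(m)$, however small $\tau$ is.

\section{Clustering via Graph Filtering}\label{blocks}

This section develops four tools. Sections~\ref{s:embed} and \ref{s:round} are used for arbitrary graphs. Sections~\ref{s:embed}, \ref{s:search} and \ref{s:remove} are used for recovering clusters.

\subsection{Compressed Spectral Embedding}\label{s:embed}

A self-adjoint filter $H$ embeds the node $v$ as $F(v)=H\delta_v$. We call $\mu(v)\|F(v)\|^2$ the \emph{mass} of $v$. For every function $f$,
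\begin{equation}\label{iso}
(Hf)(v)=\ip{F(v)}f,\qquad \sum_v\mu(v)\ip{F(v)}f^2=\|Hf\|^2,\qquad \sum_v\mu(v)\|F(v)\|^2=\operatorname{tr}H^2 .
\end{equation}
Let $R\in\R^{n\times d}$, with $d=O(\log n)$, have independent entries $R_{vj}\sim\mathcal N(0,1/(d\mu(v)))$. Let $Y(v)$ be the row of $Y=HR$ at $v$.

\begin{lemma}[Compressed Embedding]\label{jl}
Fix $n^{O(1)}$ spaces of functions, each of dimension at most two. With high probability, every $f$ in these spaces satisfies
\[
\Big\|\sum_v\mu(v)f(v)Y(v)\Big\|=(1\pm10^{-3})\|Hf\|.
\]
\end{lemma}

\begin{proof}
The vector on the left has coordinates $\ip{Hf}{R_{*j}}$, so it is a Gaussian random projection of $Hf$. Apply the Johnson--Lindenstrauss lemma to a net of each space.
\end{proof}

In particular, $Y$ estimates the norms of the points $F(v)$ and the distances between them. It also estimates $\|H\iota(S)\|$ in time $O(d|S|)$.

\subsection{Fast Rounding of the Embedding}\label{s:round}

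We need to cut $\R^h$, with $h\asymp\log k$, into small cells while seldom separating nearby points. A shifted grid separates $x$ and $x'$ with probability about $\|x-x'\|_1$, which would cost an extra factor $\sqrt{\log k}$. \citet{korw} achieve $O(\|x-x'\|_2)$ by correlated sampling from a product of squared sines. Their procedure takes time exponential in $h$, which here means $\mathrm{poly}(k)$ per node. \citet{hopkins} note the lack of efficient partitions of this kind.

\begin{theorem}[Stable Rounding in Polynomial Time]\label{round}
Let $h\ge4$ be a power of two. Given $x_1,\dots,x_n\in\R^h$, one can compute random points $z_1,\dots,z_n\in\mathbb Z^h$ in expected time $n(h\log n)^{O(1)}$ such that, for all $u,v$,
\[
\|z_v-x_v\|_\infty<1,\qquad \Pr(z_u\ne z_v)\le C\|x_u-x_v\|_2 .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

The proof builds the square root of the product distribution along a binary tree, and thins it to polynomial size after each merge. A thinning increases squared distances by a factor of only $1+O(1/\log^2h)$. Each coordinate passes through $\log_2h$ thinnings, so the total loss is bounded. The thinning is a smooth relative of precision sampling \citep{ako}, and similar trees are used in tensor sketching \citep{ahle}.

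\subsection{Neighbor Search by Filtering}\label{s:search}

To recover clusters we must match every node with a nearby seed, among roughly $k$ seeds. Locality sensitive hashing has a polynomial overhead when the separation is only a constant factor. However, by \eqref{iso}, a nearby seed accounts for a large share of the squared inner products between a node and all the seeds. It can therefore be read from a linear sketch \citep{ccf,pagh}, and the filter evaluates that sketch at all nodes at once.

Let $H$ be a projector, and let $\nu_v=(1\pm10^{-3})\|F(v)\|$ be given. Let $b$ be a large constant times $\log n$. Each node with $\mu(v)\nu_v^2\ge1/(10n)$ independently becomes a \emph{seed} with probability $\min(1,b\mu(v)\nu_v^2)$. Sampling by mass is also used by \citet{psz}. Call a seed $s$ \emph{close} to $v$ if $\|F(v)-F(s)\|\le\|F(s)\|/9$.

\begin{lemma}[Finding All Close Seeds]\label{search}
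With high probability, every node has at most $6b$ close seeds. Moreover, $O(\log^4n)$ applications of $H$ and $\Ot(n)$ further operations produce, for every node, a list of $\Ot(1)$ seeds containing them.
\end{lemma}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\subsection{Removing Recovered Clusters}\label{s:remove}

Let $P$ be a projector with $\|P-Q\|\le\theta$. This makes the average cluster tight in the embedding, but a particular cluster can be completely scattered once $k\theta^2\gg1$. Like \citet{sinop}, we expose such clusters by projecting out those already found. We can afford only $O(\log k)$ rounds, and the error must not grow from one round to the next. The first step is to make the sets found so far disjoint.

\begin{lemma}[Resolving Overlaps]\label{peel}
Let $\mathcal I\subseteq[k]$ and $\epsilon\le1/10$. Given sets $B_i$ with $\mu(B_i\sd S_i)\le\epsilon\mu(S_i)$ for $i\in\mathcal I$, one can find disjoint sets $T_i$ with $\mu(T_i\sd S_i)\le4\epsilon\mu(S_i)$. This takes time $\Ot(n+\sum_i|B_i|)$ and does not require knowing $\epsilon$.
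\end{lemma}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

Put $\mathcal J=[k]\setminus\mathcal I$. Let $Q_T$, $Q_{\mathcal I}$ and $Q_{\mathcal J}$ be the cluster projectors of $(T_i)_{i\in\mathcal I}$, $(S_i)_{i\in\mathcal I}$ and $(S_j)_{j\in\mathcal J}$. Let $P'$ project onto the functions in the range of $P$ that are orthogonal to every $\one_{T_i}$.

\begin{lemma}[Error after Removal]\label{deflate}
Suppose that $\theta^2\le\epsilon$, that $\epsilon$ is below a small absolute constant, and that the $T_i$ are as in Lemma~\ref{peel}. Then, with $\beta=C\sqrt\epsilon$, the following statements hold.
\begin{enumerate}
\item $\|Q_T-Q_{\mathcal I}\|\le\beta$, $\|P'-Q_{\mathcal J}\|\le\beta$, and $\|(P(I-Q_T)P)^\ell-P'\|\le\beta^\ell$ for all $\ell\ge1$.
\item For every $j\in\mathcal J$,
\[
\mu\big(\{v\notin S_j:(P'\one_{S_j})(v)\ge\tfrac12\}\big)\le C(\theta^2+\epsilon^2)\,\mu(S_j).
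\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

Statement 1 lets us apply $P'$ through $O(\log n)$ applications of $P$. By itself it would bound the new error by $C\epsilon$, which compounds to a power of $k$. Statement 2 has $\epsilon^2$ in its place. The reason is that the first order effect of the old errors is negative, so it cannot bring wrong nodes into a new cluster.

\section{Guarantees for the Algorithms}\label{guarantees}

\subsection{The Conductance Bound on Arbitrary Graphs}

For integers $k\le K$, put $\delta=(K-k+1)/K$. Algorithm~\ref{alg1} works at one scale $\tau$. We run it $O(\log n)$ times for each power of two $\tau\in[n^{-O(1)},4]$, and keep the output whose largest conductance is least. No eigenvalue has to be estimated.

\begin{algorithm}[ht]
\caption{Multiway Partitioning via Graph Filtering}\label{alg1}
\begin{algorithmic}
\STATE \textbf{Input:} Graph, integers $k\le K$, scale $\tau$.
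\STATE 1. Compute $Y=H_\tau R$ and $y_v=Y(v)/\|Y(v)\|$. Call $\mu(v)\|Y(v)\|^2$ the estimated mass of $v$, and let $\widetilde M$ be its total.
\STATE 2. Let $h$ be the least power of two with $h\ge4\log_2K+14$. Draw a standard Gaussian matrix $\Gamma\in\R^{h\times d}$. Round the points $x_v=100\delta^{-1/2}\Gamma y_v$ by Theorem~\ref{round}. Nodes with the same $z_v$ form a cell.
\STATE 3. Make each cell of estimated mass at least $\widetilde M/(8K)$ a group. Merge the other cells one at a time, closing a group whenever it reaches that mass. Discard the remainder.
\STATE 4. In each group $G$, find the nonempty set $\{v\in G:\|Y(v)\|>t\}$ of least conductance.
\STATE \textbf{Output:} The $k$ best of these sets, if there are at least $k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Higher-Order Cheeger Bound in Nearly Linear Time]\label{main1}
For every graph and all $2\le k\le K\le n$, one can find in time $\Ot(m)$, with high probability, $k$ disjoint nonempty sets of conductance at most
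\[
C\delta^{-3/2}\sqrt{\lambda_K\log K}.
\]
The time bound does not depend on $k$, $K$ or the spectrum. For $K=2k$, the conductance is $O(\sqrt{\lambda_{2k}\log k})$.
\end{theorem}

\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

By Theorem~\ref{hoc}, the last bound cannot be improved at any running time. The choice $K=k$ is also allowed, and gives $O(k^{3/2}\sqrt{\lambda_k\log k})$. We do not claim that the dependence on $\delta$ is optimal.

\subsection{The Error Bound for Every Cluster}

\begin{algorithm}[ht]
\caption{Cluster Recovery via Graph Filtering}\label{alg2}
\begin{algorithmic}
\STATE \textbf{Input:} Weights $\mu$ and a routine applying a projector $P$. Initially no set is accepted.
\STATE 1. Turn the accepted sets into disjoint sets $T_i$ by Lemma~\ref{peel}, keeping the originals for later rounds. Define $P'$ as in Section~\ref{s:remove}.
\STATE 2. Compute $Y=P'R$ with fresh signals. Stop if $\sum_v\mu(v)\|Y(v)\|^2<1/2$.
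\STATE 3. Sample seeds with $\nu_v=\|Y(v)\|$. Using Lemma~\ref{search}, form for each seed $s$ the candidate $B=\{v:\|Y(v)-Y(s)\|\le\|Y(s)\|/10\}$.
\STATE 4. With fresh signals, estimate $\|(I-P')\iota(B)\|$ and $\|(I-P)\iota(B)\|$. Discard $B$ if the first estimate exceeds $1/100$. Call the second estimate its score.
\STATE 5. Put $B$ and $B'$ in one class if $\mu(B\cap B')>\frac12\max(\mu(B),\mu(B'))$. Keep a candidate of least score from each class. Accept the half of these with least score, rounding up, and return to Step 1.
\STATE \textbf{Output:} The sets $T_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Recovery of Every Cluster]\label{main2}
There is an absolute constant $\theta_0>0$ with the following property. Let $S_1,\dots,S_k$ be disjoint nonempty sets with cluster projector $Q$, and let $P$ be a projector with $\|P-Q\|\le\theta\le\theta_0$. With high probability, Algorithm~\ref{alg2} applies $P$ to $(\log n)^{O(1)}$ signals, uses $\Ot(n)$ further operations, and returns exactly $k$ disjoint sets which, after relabeling, satisfy
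\[
\mu(T_i\sd S_i)\le C\theta^2\mu(S_i)\qquad\text{for every }i .
\]
It needs neither $k$ nor $\theta$, and inverse polynomial accuracy in applying $P$ suffices. If the $S_i$ cover $V$, the $T_i$ can be extended to cover $V$ within the same bounds.
\end{theorem}

\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

The rate is optimal, because exchanging a fraction $\theta^2$ of two equal clusters moves $Q$ by $O(\theta)$. The filter also need not be accurate. If a self-adjoint $H$ has $\|H-Q\|\le\theta\le\theta_0/2$, then $\psi(H)$ approximates a projector within $2\theta$ of $Q$, and the theorem applies.

\subsection{Guarantees in Special Cases}

\begin{corollary}[Well-Clustered Graphs]\label{gap}
Let $S_1,\dots,S_k$ be disjoint sets of conductance at most $\rho$, and suppose that $\Upsilon=\lambda_{k+1}/\rho$ exceeds a sufficiently large absolute constant. Fix $\eta\in(0,1)$. Given the graph and $k$, each of the following can be found in time $\Ot(m)$ with high probability.
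\begin{enumerate}
\item Disjoint sets $T_i$ with $\mu(T_i\sd S_i)\le C\mu(S_i)/\Upsilon$ for every $i$. They form a partition if the $S_i$ do.
\item A family of $k$ disjoint sets of conductance at most $(1+\eta)(1+C/\sqrt\Upsilon)\,\rho(k)$.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

The order $1/\Upsilon$ is optimal. Take two equal cliques and a set of relative volume $\rho$ whose nodes are joined to all nodes of both. Then $\lambda_3=\Omega(1)$, and the extra set can be assigned to either clique with conductance $O(\rho)$.

We now return to the stochastic block model, with $\mu\equiv1$. Let the edge probabilities be $\mathcal W=Z\mathsf BZ^T$, where $Z$ is the membership matrix and $\mathsf B$ has full rank $k$. Let $\gamma$ be the least nonzero singular value of $\mathcal W$.

\begin{corollary}[Sparse Block Models]\label{sbm}
Let $\Delta\ge1$. Assume either that $\Delta\ge\log n$ and all expected degrees are at most $\Delta$, or that $\Delta\ge n\max_{i,j}\mathsf B_{ij}$. Suppose that $\gamma\ge C\sqrt\Delta$, and that $\gamma$ and $\Delta$ are given. With probability $1-o(1)$, every block can be recovered with relative error $O(\Delta/\gamma^2)$, using a polynomial filter of order $O((\Delta/\gamma)\log^2n)$ and time $\Ot((m+n)\Delta/\gamma)$.
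\end{corollary}

\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

The corresponding theorem of \citet{lr} for exact eigenvectors assumes that $k\Delta/\gamma^2$ is small. In the model of \citet{pd}, there are $k$ blocks of size $s$ with edge probabilities $q+r$ inside blocks and $r$ between them. For known parameters we can use $H=(W-r\one\one^T)/(qs)$ directly. The time is then $\Ot(m+n)$, and the error on each block is $O((qs+rn+\log n)/(qs)^2)$. For fixed $q$ and $r$ this tends to zero when $k=o(\sqrt n)$, whereas their analysis requires $k=o(n^{1/3}/\log^{2/3}n)$.

\section{Conclusion}

Theorem~\ref{main1} shows that filtered random signals attain the optimal higher-order Cheeger bound on every graph. Theorem~\ref{main2} shows that they recover each cluster at the optimal rate under a constant gap. In both cases the whole computation, including the clustering step, takes nearly linear time for any number of clusters.

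Some questions remain. Our constants and powers of $\log n$ are large, and we have not tested the algorithms in practice. Algorithm~\ref{alg2} chooses its signals adaptively, and we do not know if one batch of signals would suffice. The sets in Theorem~\ref{main1} and in the second part of Corollary~\ref{gap} need not cover the graph, and it would be useful to have the same conductance bounds for partitions.

\appendix

\section{Proofs for Section~\ref{blocks}}\label{appA}

\subsection{Proof of Theorem~\ref{round}}

We work with finitely supported nonnegative vectors indexed by countably many labels, in the $\ell^2$ norm. All input points share the same randomness.

\paragraph{Thinning.}
Put $\kappa=\log h$. Let $\chi(s)=\sqrt{2/\kappa}\,\sin(\pi(s+4\kappa)/\kappa)$ on $[-4\kappa,-3\kappa]$, and $\chi=0$ elsewhere. Then $\int\chi^2=1$, $\int\chi\chi'=0$ and $\int(\chi')^2=\pi^2/\kappa^2$. For $\alpha,t>0$ define
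\[
\varphi(\alpha,t)=\frac{\alpha}{\sqrt t}\,\chi\Big(\log\frac{\alpha^2}t\Big),\qquad\varphi(0,t)=0 .
\]
The substitution $s=\log(\alpha^2/t)$ gives
\[
\int_0^\infty\varphi(\alpha,t)^2dt=\alpha^2,\qquad
\int_0^\infty(\partial_\alpha\varphi(\alpha,t))^2dt=\int(\chi+2\chi')^2=1+\frac{4\pi^2}{\kappa^2}=:\Lambda .
\]
Hence $\alpha\mapsto\varphi(\alpha,\cdot)$ is $\sqrt\Lambda$-Lipschitz from $[0,\infty)$ to $L^2(dt)$. Also $\varphi^2\le2h^{-3}/\kappa\le h^{-2}$, and $\varphi$ vanishes for $t>h^4\alpha^2$.

Give each label $i$ an independent Poisson process $t_{i1}<t_{i2}<\cdots$ of rate one on $(0,\infty)$. The thinning of a vector $a$ has entries $(\mathcal Sa)_{(i,l)}=\varphi(a_i,t_{il})$. For fixed $a$ and $a'$, the formulas for the mean and variance of a Poisson sum give
\begin{align}
\E\|\mathcal Sa\|^2&=\|a\|^2,&\E\|\mathcal Sa-\mathcal Sa'\|^2&\le\Lambda\|a-a'\|^2,\label{thin1}\\
\operatorname{Var}\|\mathcal Sa\|^2&\le h^{-2}\|a\|^2,&\E|\operatorname{supp}\mathcal Sa|&\le h^4\|a\|^2 .\label{thin2}
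\end{align}

\paragraph{The tree.}
Place the $h$ coordinates at the leaves of a complete binary tree. For a point $x$, a leaf whose coordinate equals $\xi$ holds the vector with entries $\cos(\pi(\xi-i)/2)$ at the integers $i$ with $|\xi-i|<1$. This is a unit vector, and it is a $\frac\pi2$-Lipschitz function of $\xi$.

An internal vertex holds $\mathcal S(a_1\otimes a_2)$, where $a_1,a_2$ are the vectors of its children. Different vertices use independent thinnings. Each label specifies an integer for every leaf below the vertex. If its entry is nonzero, these integers are at distance less than one from the corresponding coordinates of $x$.

The two children of a vertex use independent randomness. By induction and \eqref{thin1}, every vertex has $\E\|a(x)\|^2=1$. For two points, let $d_*=\E\|a(x)-a(x')\|^2=2-2\E\ip{a(x)}{a(x')}$ at a vertex, and let $d_1,d_2$ be the same quantities at its children. Then
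\[
d_*\le\Lambda\big(2-2(1-d_1/2)(1-d_2/2)\big)\le\Lambda(d_1+d_2).
\]
Since $\Lambda^{\log_2h}\le C$, the root satisfies
\begin{equation}\label{root}
\E\|a(x)-a(x')\|^2\le C\|x-x'\|^2 .
\end{equation}
By \eqref{thin2}, the value of $\E\|a\|^4$ at a vertex is at most $1+h^{-2}$ times the product of its values at the children. At the root it is therefore at most $(1+h^{-2})^h\le1+2/h$. Chebyshev's inequality gives $\Pr(\|a(x)\|^2<1/2)\le8/h$, so
\begin{equation}\label{inv}
\E\,\frac1{\|a(x)\|^2+1/h}\le10 .
\end{equation}

\paragraph{Choosing a label.}
Append to the root vector a spare label with entry $h^{-1/2}$, and call the result $\hat a(x)$. Give each label an independent standard exponential variable $E_i$. The point $x$ chooses the label minimizing $E_i/p_i$, where $p_i=\hat a(x)_i^2$. For an ordinary label, $z$ is the integer point that the label specifies. For the spare label, $z=\lfloor x+U\rfloor$, with a shared $U$ uniform on $[0,1)^h$. In both cases $\|z-x\|_\infty<1$.

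Given the weights $p,p'$ of two points, both choose a label $i$ with $p_i,p_i'>0$ with probability
\[
\frac1{\sum_l\max(p_l/p_i,\,p_l'/p_i')}\ge\frac{\min(p_i,p_i')}{\sum_l\max(p_l,p_l')}.
\]
They therefore choose different labels with probability at most
\[
\frac{\|p-p'\|_1}{\sum_l\max(p_l,p'_l)}
\le\frac{\|a(x)-a(x')\|\,(\|\hat a(x)\|+\|\hat a(x')\|)}{\max(\|\hat a(x)\|,\|\hat a(x')\|)^2}
\le\frac{2\|a(x)-a(x')\|}{\|\hat a(x)\|}.
\]
By Cauchy--Schwarz, \eqref{root} and \eqref{inv}, this has mean at most $C\|x-x'\|$. Both points choose the spare label with probability at most $10/h$, by \eqref{inv}. In that case they are separated with probability at most $\|x-x'\|_1\le\sqrt h\|x-x'\|$. This proves the separation bound.

\paragraph{Running time.}
Each stored vector has expected support at most $h^4$. By independence, each tensor product has expected support at most $h^8$. Thinning a vector $a$ reads the process of label $i$ only until it passes $h^4a_i^2$. We name labels and generate their random variables when they are first needed, and keep them in a dictionary for later points. Each point then costs $O(h^9)$ expected dictionary operations. \qed

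\subsection{Proof of Lemma~\ref{search}}

Fix a node $v$. If $F(v)=0$, it has no close seed. Otherwise put $a_s=\ip{F(v)}{F(s)}/\nu_s$. The sum of $a_s^2$ over seeds has independent terms bounded by $1.01\|F(v)\|^2$. By \eqref{iso}, its mean is at most
\[
b\sum_s\mu(s)\ip{F(s)}{F(v)}^2=b\|F(v)\|^2 .
\]
By the Chernoff bound, the sum is at most $3b\|F(v)\|^2$ with high probability. A close seed makes an angle of at most $\arcsin(1/9)$ with $F(v)$, so it has $a_s^2\ge\|F(v)\|^2/2$. It thus carries at least a fraction $1/(6b)$ of the sum, which proves the first claim.

Name the seeds by strings of $\ell=\lceil\log_2n\rceil$ bits. Independently give each seed a random sign $\sigma_s$ and one of $\lceil216b\ell\rceil$ buckets. For each bucket, bit position and bit value, filter the signal $\sum_s\sigma_s\delta_s/\nu_s$, summed over the matching seeds. Since $H$ is a projector, $(H\delta_s)(v)=\ip{F(v)}{F(s)}$. The filtered signal therefore equals $\sum_s\sigma_sa_s$ at $v$.

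Let $s$ be close to $v$. In each of the $2\ell$ sums of its bucket, the other seeds contribute a term with second moment at most $a_s^2/(36\ell)$. By Chebyshev's inequality, with probability at least $1/2$ all these terms are at most $|a_s|/3$ in absolute value. In that case, at each bit position, the sum of larger absolute value reveals that bit of $s$.

Each node decodes one name from each bucket in this way. After $O(\log n)$ independent repetitions, all close seeds of all nodes have been listed with high probability. The number of signals is $O(b\ell^2\log n)=O(\log^4n)$. \qed

\subsection{Proof of Lemma~\ref{peel}}

We peel greedily, as in \citet{charikar}. Initially all the $B_i$ are active. A node is \emph{contested} if it lies in at least two active sets. Choose the active set in which contested nodes have the least relative measure. Let $T_i$ be its uncontested part, deactivate it, and repeat. The resulting sets are disjoint.

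A node in $l\ge2$ active sets lies in $B_i\setminus S_i$ for at least $l-1\ge l/2$ of them. So the contested parts have total measure at most
\[
2\epsilon\sum_i\mu(S_i)\le\frac{2\epsilon}{1-\epsilon}\sum_i\mu(B_i),
\]
where the sums run over active sets. The chosen set therefore loses at most $\frac{2\epsilon}{1-\epsilon}\mu(B_i)\le3\epsilon\mu(S_i)$. A counter for each node and a priority queue give the time bound. \qed

\subsection{Proof of Lemma~\ref{deflate}}

Write $s_i=\iota(S_i)$ and $t_i=\iota(T_i)$. We have
\[
t_i-s_i=\Big(1-\sqrt{\mu(T_i)/\mu(S_i)}\Big)t_i+\frac{\one_{T_i\setminus S_i}}{\sqrt{\mu(S_i)}}-\frac{\one_{S_i\setminus T_i}}{\sqrt{\mu(S_i)}} .
\]
Each of the three terms has norm at most $C\sqrt\epsilon$, and has disjoint supports as $i$ varies. Hence, for all real coefficients $a_i$,
\begin{equation}\label{frame}
\Big\|\sum_{i\in\mathcal I}a_i(t_i-s_i)\Big\|^2\le C\epsilon\sum_{i\in\mathcal I}a_i^2 .
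\end{equation}
Both families are orthonormal, so $\|Q_T-Q_{\mathcal I}\|\le C\sqrt\epsilon$.

It follows that $P(I-Q_T)P$ is within $C\sqrt\epsilon$ of $Q(I-Q_{\mathcal I})Q=Q_{\mathcal J}$. All but $|\mathcal J|$ of its eigenvalues are therefore at most $C\sqrt\epsilon$. It is the identity on the range of $P'$, which has dimension at least $|\mathcal J|$ because $P$ has rank $k$. So that range is exactly the eigenspace of the large eigenvalues. Statement 1 follows.

For Statement 2, let $f=P's_j$, so that $\|f-s_j\|\le\beta$. We split
\[
f-s_j=(I-Q)f+(Q_{\mathcal J}f-s_j)+Q_{\mathcal I}f .
\]
Since $f$ lies in the range of $P$, the first term has norm at most $\theta$. The second equals $-Q_{\mathcal J}(I-P')(I-P')s_j$, so it has norm at most $\beta^2$. For the third, we use $\ip{t_i}f=0$, $\ip{s_i}{s_j}=0$ and $\ip{t_i}{s_j}\ge0$ for $i\in\mathcal I$ to get
\[
\ip{s_i}f=-\ip{t_i}{s_j}+\ip{s_i-t_i}{f-s_j}\le\ip{s_i-t_i}{f-s_j}.
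\]
By the adjoint of \eqref{frame}, the squares of the right sides sum to at most $C\epsilon\beta^2$. The $s_i$ are nonnegative with disjoint supports, so the positive part of $Q_{\mathcal I}f$ has norm at most $C\epsilon$.

Altogether, the positive part of $f-s_j$ has norm at most $\theta+C\epsilon$. On the set in Statement 2 it is at least $1/(2\sqrt{\mu(S_j)})$. That set thus has measure at most $4(\theta+C\epsilon)^2\mu(S_j)$. \qed

\section{Proofs for Section~\ref{guarantees}}\label{appB}

\subsection{Proof of Theorem~\ref{main1}}

If $\lambda_K=0$, we return $k$ connected components. Otherwise consider a run with $\lambda_K\le\tau\le2\lambda_K$. Let $F$ be the embedding of $H_\tau$, with masses $m_v$ and total mass $M$. Put $\omega=M/K$ and $\bar F(v)=F(v)/\|F(v)\|$. The filter passes the constant function, so $\|F(v)\|\ge n^{-O(1)}$. Since $\delta\ge1/n$, the response of $H_\tau$ gives
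\[
\omega\ge1-\frac{\delta}{100},\qquad
\sum_{\{u,v\}}w_{uv}\|F(u)-F(v)\|^2=\operatorname{tr}(LH_\tau^2)\le5\tau M .
\]
Call $u$ and $v$ \emph{far} if $\|\bar F(u)-\bar F(v)\|\ge\sqrt\delta/10$. We will use the inequality
\begin{equation}\label{normalize}
\Big\|\frac a{\|a\|}-\frac{a'}{\|a'\|}\Big\|\le\frac{2\|a-a'\|}{\max(\|a\|,\|a'\|)} .
\end{equation}
Apply Lemma~\ref{jl} to the span of each pair $\delta_u,\delta_v$. With high probability,
\begin{equation}\label{Y}
\|Y(v)\|=(1\pm0.01)\|F(v)\|,\quad
\sum_{\{u,v\}}w_{uv}\|Y(u)-Y(v)\|^2\le6\tau M,\quad
\|y_u-y_v\|\ge\frac{\sqrt\delta}{25}\text{ for far }u,v .
\end{equation}
The last bound follows by applying \eqref{normalize} to the preimages of $y_u,y_v$ in the span of $F(u),F(v)$. These inequalities have inverse polynomial slack, so they also hold for the $Y$ computed with an approximate solver. We condition on \eqref{Y}.

\paragraph{Cells have small mass.}
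By \eqref{iso}, $\sum_um_u\ip{\bar F(u)}{\bar F(v)}^2\le1$. So the nodes that are not far from a given $v$ have total mass at most $(1-\delta/200)^{-2}\le(1+\delta/40)\omega$.

If $u$ and $v$ are far, the coordinates of $x_u-x_v$ are independent centered Gaussians with standard deviation at least $4$. The two nodes can share a cell only if all these coordinates lie in $(-2,2)$, which has probability at most $2^{-h}$. Let $X$ be the sum of $m_um_v$ over ordered far pairs that share a cell. Then $\E X\le2^{-h}K^2\omega^2$. Since $\delta\ge1/K$, our choice of $h$ gives $\sqrt X\le\delta\omega/40$ with probability at least $0.9$.

A cell of mass $a$ satisfies $a^2\le(1+\delta/40)\omega a+X$. On the above event, every cell therefore has mass at most $(1+\delta/20)\omega$.

\paragraph{There are enough groups.}
A merged group has estimated mass at most $\widetilde M/(4K)$, and hence mass less than $\omega$. The discarded remainder has mass at most $\omega/7$. So the number $N$ of groups satisfies $N(1+\delta/20)\ge K-1/7$. Using $\delta K=K-k+1\ge1$, we get
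\begin{equation}\label{groups}
N-k+1\ge\delta K-\frac17-\frac{\delta K}{20}\ge\frac{\delta K}2 .
\end{equation}

\paragraph{Groups have small boundary.}
For a group $G$, let $f_G(v)=\|Y(v)\|^2\one_G(v)$ and $\mathcal V(G)=\sum_{\{u,v\}}w_{uv}|f_G(u)-f_G(v)|$. Consider an edge $\{u,v\}$, and put $\ell_{uv}=\max(\|Y(u)\|,\|Y(v)\|)$. If its ends share a cell, it contributes at most $2w_{uv}\ell_{uv}\|Y(u)-Y(v)\|$ to $\sum_G\mathcal V(G)$. Otherwise it contributes at most $2w_{uv}\ell_{uv}^2$. By Theorem~\ref{round} and \eqref{normalize}, the second case has probability at most
\[
C\,\E\|x_u-x_v\|\le C\sqrt{h/\delta}\,\frac{\|Y(u)-Y(v)\|}{\ell_{uv}} .
\]
We have $\sum w_{uv}\ell_{uv}^2\le\widetilde M$. Cauchy--Schwarz and \eqref{Y} now give
\[
\E\sum_G\mathcal V(G)\le C\sqrt{h/\delta}\sum_{\{u,v\}}w_{uv}\ell_{uv}\|Y(u)-Y(v)\|\le CM\sqrt{h\tau/\delta}.
\]
With probability at least $0.9$, the sum is at most ten times this bound. By \eqref{groups}, at least $k$ groups then have $\mathcal V(G)\le C\omega\delta^{-3/2}\sqrt{h\tau}$.

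Integrating over level sets gives
\[
\int_0^\infty w(\partial\{f_G>t\})\,dt=\mathcal V(G),\qquad
\int_0^\infty\mu(\{f_G>t\})\,dt\ge\frac{\widetilde M}{8K}\ge\frac\omega9 .
\]
Each of these $k$ groups thus has a nonempty level set of conductance at most $C\delta^{-3/2}\sqrt{\lambda_K\log K}$.

\paragraph{Running time.}
Step 1 filters $O(\log n)$ signals. Step 2 takes expected time $\Ot(n)$, since $h=O(\log n)$, and we abort it at ten times this bound. The groups are disjoint, so all the sweeps together take time $\Ot(m)$. Given \eqref{Y}, a run succeeds with probability at least $0.7$. Repetition completes the proof. \qed

\subsection{Proof of Theorem~\ref{main2}}

We may assume $\theta\ge n^{-O(1)}$, because a relative error below $1/\mu(V)$ is zero. Set $\epsilon=2C_0\theta^2$, where $C_0\ge1$ is an absolute constant found below. We then take $\theta_0$ small enough that $\epsilon\le\theta$ and that $\beta=C\sqrt\epsilon$ is small.

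We prove by induction that the accepted sets correspond to distinct clusters $i\in\mathcal I$ and satisfy $\mu(B_i\sd S_i)\le\epsilon\mu(S_i)$. Suppose this holds at the start of a round. By Lemmas~\ref{peel} and \ref{deflate}, $P'$ has rank $r=|\mathcal J|$. So Step 2 stops exactly when $r=0$. Assume $r\ge1$, and condition on the success of Lemmas~\ref{jl} and \ref{search}.

Let $F$ be the embedding of $P'$. The candidate $B$ of a seed $s$ satisfies
\begin{equation}\label{ball}
\{v:\|F(v)-F(s)\|\le\tfrac1{11}\|F(s)\|\}\subseteq B\subseteq\{v:\|F(v)-F(s)\|\le\tfrac19\|F(s)\|\}.
\end{equation}
For $j\in\mathcal J$, the weighted mean of $F$ over $S_j$ is $c_j=P'\one_{S_j}/\mu(S_j)$. It satisfies $0.99\le\mu(S_j)\|c_j\|^2\le1$. Define
\[
N_j=\{v:\|F(v)-c_j\|\le\|c_j\|/3\}.
\]
On $N_j$ we have $(P'\one_{S_j})(v)=\mu(S_j)\ip{F(v)}{c_j}\ge1/2$. Lemma~\ref{deflate} therefore gives
\begin{equation}\label{extra}
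\mu(N_j\setminus S_j)\le C(\theta^2+\epsilon^2)\mu(S_j).
\end{equation}

\paragraph{Each surviving candidate approximates one new cluster.}
Suppose that $B$ survives Step 4. Then $\|(I-Q_{\mathcal J})\iota(B)\|\le0.011$, that is,
\[
\sum_{j\in\mathcal J}\frac{\mu(B\cap S_j)^2}{\mu(S_j)}\ge(1-0.011^2)\mu(B).
\]
So some $j\in\mathcal J$ has $y:=\mu(S_j\setminus B)/\mu(S_j)\le0.011^2$. Let $\bar c$ be the weighted mean of $F$ over $B\cap S_j$. Then
\[
\|\bar c-c_j\|^2\le\Big\|\frac{\one_{B\cap S_j}}{\mu(B\cap S_j)}-\frac{\one_{S_j}}{\mu(S_j)}\Big\|^2=\frac y{(1-y)\mu(S_j)}\le(0.012\|c_j\|)^2 .
\]
By convexity and \eqref{ball}, $\|\bar c-F(s)\|\le\|F(s)\|/9$. Every $v\in B$ thus has $\|F(v)-\bar c\|\le\frac29\|F(s)\|\le\|\bar c\|/4$. It follows that $B\subseteq N_j$, and we say that $B$ \emph{belongs to} $j$.

By \eqref{extra} and the bound on $y$, two survivors pass the overlap test of Step 5 exactly when they belong to the same $j$. The classes therefore correspond to distinct new clusters.

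\paragraph{The score measures the error.}
Let $B$ belong to $j$, with relative error $e(B)=\mu(B\sd S_j)/\mu(S_j)$ and score $\sigma(B)$. We have $\mu(S_j)/2\le\mu(B)\le2\mu(S_j)$, and
\begin{align*}
\|(I-P)\one_B\|&\le\theta\sqrt{\mu(S_j)}+\sqrt{\mu(B\sd S_j)},\\
y(1-y)\mu(S_j)&\le\|(I-Q)\one_B\|^2\le(\theta+1.01\sigma(B))^2\mu(B).
\end{align*}
Together with \eqref{extra}, these give
\begin{equation}\label{score}
\sigma(B)^2\le C(\theta^2+e(B)),\qquad e(B)\le C(\theta^2+\epsilon^2+\sigma(B)^2).
\end{equation}

\paragraph{Half of the new clusters have an accurate candidate.}
Let $f_1,\dots,f_r$ be an orthonormal basis of the range of $P'$. These functions lie in the range of $P$, so
\[
\sum_{j\in\mathcal J}\sum_{v\in S_j}\mu(v)\|F(v)-c_j\|^2\le\sum_{l=1}^r\|(I-Q)f_l\|^2\le r\theta^2 .
\]
For at least $\lceil r/2\rceil$ indices $j$, the inner sum is at most $2\theta^2$. Fix such a $j$, and define its \emph{core} as the set of $v\in S_j$ with $\|F(v)-c_j\|\le\|c_j\|/30$. The core has measure at least $(1-2000\theta^2)\mu(S_j)$ and mass at least $0.9$. Nodes that are too light to be seeds have total mass at most $0.11$. Hence the core contains a seed with high probability.

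By \eqref{ball}, the candidate $B$ of this seed contains the core and lies in $N_j$. By \eqref{extra}, it has $e(B)\le C(\theta^2+\epsilon^2)$. It survives Step 4, because $\|(I-P')\iota(B)\|\le C(\beta+\sqrt{e(B)})$. By \eqref{score}, its squared score is at most $C(\theta^2+\epsilon^2)$.

\paragraph{Closing the induction.}
There are at most $r$ classes, and at least $\lceil r/2\rceil$ of them contain a candidate with such a score. Every accepted candidate therefore obeys the same bound on its score. By \eqref{score}, it has
\[
e(B)\le C_0(\theta^2+\epsilon^2)\le\epsilon .
\]
Here $C_0$ does not depend on how $\epsilon$ was chosen, so the induction closes. At least $r/4$ clusters are accepted in the round. The algorithm thus stops after $O(\log(2k))$ rounds, with $\mu(T_i\sd S_i)\le4\epsilon\mu(S_i)$ for all $i$.

\paragraph{Running time and accuracy.}
A round applies $P'$ to $O(\log^4n)$ signals, each through $O(\log n)$ applications of $P$. Every node lies in at most $6b$ candidates. So all the scores and all the nonzero pairwise intersections can be computed in time $\Ot(n)$.

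Seeds have $\|F(s)\|\ge n^{-O(1)}$ by definition. The inclusions \eqref{ball}, the decoding in Lemma~\ref{search} and the tests in Steps 2 and 4 all have constant relative slack. They are unaffected by an additive error $n^{-c}$ when $c$ is large. In the scores, such an error is absorbed by $\theta$.

\paragraph{Completing a partition.}
Suppose the $S_i$ cover $V$. The unassigned nodes of $S_i$ have measure at most $5\epsilon\mu(T_i)$. Order the $T_i$ by decreasing measure, and the unassigned nodes by decreasing weight. For a trial value $e$, hand out these nodes in order, leaving $T_i$ once it has received measure at least $e\mu(T_i)$.

Suppose $e\ge5\epsilon$. Then all nodes are handed out. Those heavier than $e\mu(T_i)$ lie in clusters $S_l$ with $l<i$, so their total measure is at most $e\sum_{l<i}\mu(T_l)$. They are used up before $T_i$ is reached, and so $T_i$ receives at most $2e\mu(T_i)$. We take the least power of two $e\ge n^{-O(1)}$ for which all nodes are handed out within these limits. It satisfies $e\le10\epsilon$. \qed

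\subsection{Proof of Corollary~\ref{gap}}

By Lemma~\ref{structure}, $\|P-Q\|^2\le2/\Upsilon$. Call $\tau$ \emph{valid} if $\lambda_k\le\tau\le\lambda_{k+1}/4$. For a valid $\tau$, the filter $H_\tau$ is within $n^{-c}$ of $P$, and Theorem~\ref{main2} gives Statement 1.

To find a valid scale, run Algorithm~\ref{alg2} with $H_\tau$ for each power of two $\tau\in[n^{-O(1)},2]$, under an $\Ot(m)$ time limit. If a run returns $k$ disjoint nonempty sets, estimate $\|A_\tau-Q_T\|$ within ten percent by $O(\log n)$ power iterations. Keep the output if the estimate is at most $1/4$.

If an output is kept, then $k$ eigenvalues of $A_\tau$ are at least $2/3$ and the others are at most $1/3$. This says that $\tau$ is valid. Some output is kept, because a scale $\tau\in[\lambda_{k+1}/100,\lambda_{k+1}/50]$ is valid and has $\|A_\tau-P\|\le\max(100/\Upsilon,0.04)$, while $\|P-Q_T\|\le C/\sqrt\Upsilon$ by Lemma~\ref{deflate}.

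For Statement 2, the case $\rho(k)=0$ is solved by connected components. Otherwise we may take the $S_i$ to be optimal and $\rho=\rho(k)$. We improve all the $T_i$ at once by cuts, in the manner of \citet{al}. For $\alpha>0$, add a terminal for each $i$, joined to every $v\in T_i$ by an edge of weight $\alpha\mu(v)$. Join one more terminal to the remaining nodes in the same way. The cut whose side consists of the $i$th terminal and a set $U\subseteq V$ has weight
\[
w(\partial U)+\alpha\mu(U\sd T_i).
\]
We use the isolating cuts theorem of \citet{lnps}. Given any set of terminals and a fixed $\eta>0$, it finds in time $\Ot(m)$, with high probability, disjoint sets that each separate one terminal from all the others, with cut weight within $1+\eta$ of the minimum.

Let $U_i\subseteq V$ be the resulting sets for a value $\alpha\in[\rho\sqrt\Upsilon,2\rho\sqrt\Upsilon]$. Comparing with $U=S_i$ gives
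\[
w(\partial U_i)+\alpha\mu(U_i\sd T_i)\le(1+\eta)(1+C/\sqrt\Upsilon)\,\rho\,\mu(S_i).
\]
This bounds $w(\partial U_i)$. It also shows that $\mu(U_i)\ge(1-C/\sqrt\Upsilon)\mu(S_i)$, so $\phi(U_i)$ is as claimed. We try all powers of two $\alpha\in[n^{-O(1)},4]$ and return the best family of nonempty sets. \qed

\subsection{Proof of Corollary~\ref{sbm}}

If $\Delta\ge\log n$, all expected degrees are at most $\Delta$ under either assumption. Put $W'=W$. The norm bound of \citet{bvh} for independent bounded entries gives $\|W-\E W\|\le C(\sqrt\Delta+\sqrt{\log n})$ with probability $1-o(1)$.

Otherwise $n\max_{i,j}\mathsf B_{ij}\le\Delta<\log n$. Obtain $W'$ by deleting the edges at nodes of degree above $2\Delta$. The number of such nodes has mean at most $n/\Delta$ and variance $O(n\Delta)$, so it is at most $10n/\Delta$ with probability $1-o(1)$. By Theorem 1.1 of \citet{llv}, with probability $1-o(1)$, any deletion at up to $10n/\Delta$ nodes that leaves all degrees at most $2\Delta$ gives $\|W'-\E W\|\le C\sqrt\Delta$.

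The matrices $\E W$ and $\mathcal W$ differ only on the diagonal. So in both cases $\|W'-\mathcal W\|\le C\sqrt\Delta\le\gamma/4$ and $\|W'\|\le C\Delta$. Thus $W'$ has $k$ eigenvalues of absolute value at least $3\gamma/4$, and the others have absolute value at most $\gamma/4$. Let $P$ project onto the first group. The range of $\mathcal W$ is that of $Q$, so the Davis--Kahan theorem gives $\|P-Q\|\le C\sqrt\Delta/\gamma$.

By Jackson's theorem, there is a polynomial $p$ of degree $O(\Delta/\gamma)$ that is within $1/3$ of $0$ for $|x|\le\gamma/4$, and within $1/3$ of $1$ for $3\gamma/4\le|x|\le C\Delta$. Then $\psi(p(W'))$ is within $n^{-c}$ of $P$, and Theorem~\ref{main2} applies. \qed

\end{document}
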